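\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\TP}{{\bf(TP)}_{y_0}^{N}}
\newcommand{\NP}{{\bf(NP)}_{y_0}^{T}}

\begin{document}

\title[Norm and time optimal controls: a short proof]
{Norm and time optimal controls of stochastic heat equations with
space-independent noise: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
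We give a short proof of the theorems of Liu, Yang and Zhong on norm and time
optimal null controls of a stochastic heat equation. The noise coefficient is
adapted, independent of the space variable, and bounded on bounded time
intervals. When the two problems use the same norm, we show that they are
equivalent along the graph of the minimal norm function. We also show that time
optimal controls exist and are bang-bang whenever there is an admissible
control. Neither proviso can be dropped. The only result of control theory that
we use is the null controllability of the deterministic heat equation. One
argument covers both the $L^2$ norm in time and the $L^\infty$ norm in time,
which those authors left open.
\end{abstract}

\maketitle

\section{Introduction}

A system can be driven to rest as quickly as possible under a bound on the
control, or as cheaply as possible by a given time. In infinite dimensions, the
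study of these two problems goes back to Fattorini \cite{Fat}. For the heat
equation, bang-bang principles were proved in \cite{Sch,MS} for boundary
controls and in \cite{Wang08} for internal controls. In \cite{WZ}, Wang and
Zuazua showed that the two problems are equivalent for the internally controlled
heat equation. In \cite{WXZ}, Wang, Xu and Zhang used attainable subspaces to
study the bang-bang property for control bounds above a threshold, the limit of
the minimal norm for large times.

For the stochastic heat equation with a space-independent noise coefficient,
null controllability is due to L\"u \cite{Lu}. In \cite{YZ}, Yang and Zhong
proved an observability inequality on measurable sets for the backward equation.
Building on it, Liu, Yang and Zhong \cite[Theorems 2.4 and 2.6]{LYZ} treated the
equivalence and the bang-bang property for the $L^2$ norm in time. Their
argument passes through a completion of the space of backward solutions, an
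isometry on the attainable subspace, a dual formula for the minimal norm, and an
auxiliary variational problem. We know of no other proof for this equation. In
\cite{YW}, Yanqing Wang obtained the equivalence for exactly controllable
stochastic differential equations in finite dimensions, using a Riccati
equation. Both \cite{LYZ} and \cite{YW} point to the same obstacle: the
deterministic proofs translate a control in time, and this destroys adaptedness.

Our proof uses none of these constructions and no backward stochastic equation.
It rests on three observations.
\begin{enumerate}
\item Multiplication by a stochastic exponential turns null controls of the
deterministic heat equation into null controls of the stochastic one. On a short
interval it hardly increases their size.
\item A null control can be made small outside any set of times of positive
measure. A convex combination with it improves any control that is not
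bang-bang.
\item After conditioning on the information available at a time $s$, the part of
a control that follows $s$ can be translated without loss of adaptedness.
\end{enumerate}
From control theory we quote only the null controllability of the deterministic
heat equation on an interval \cite{LR,FI}. This is the noise-free case of the
result that \cite{LYZ} takes as its starting point.

The ingredients have precedents. The exponential change of unknown is classical;
see, e.g., \cite{BR}. The second observation is a weak and elementary substitute
for null controllability from measurable sets of times \cite{Wang08}, in the
spirit of \cite{Sch}. Translating a control and correcting the resulting error
is the standard deterministic device \cite{Fat,MS,Wang08,WZ}. L\"u and Yu Wang
\cite{LW} also obtain adapted controls from samplewise deterministic ones, by
projection and with a second control in the diffusion. What we add is the
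combination of the first and third observations, which makes the translation
argument available in the stochastic problem.

The statements in \cite{LYZ} need two corrections, explained in Remarks
\ref{rem:norm} and \ref{rem:threshold}. First, the constraint is printed there
as a pointwise bound in time but is used as an $L^2$ bound, and the equivalence
is false if the two are mixed. We prove it for each of the two norms; the
$L^\infty$ case answers the question in \cite[Remark 2.5]{LYZ}. Second, under
strong persistent noise a small bound may leave no admissible control at all. We
prove existence and the bang-bang property for every bound that leaves one.

We use the following notation. The set $D\subset\R^l$ is a bounded connected
open set with smooth boundary, $G\subset D$ is open and nonempty, and
$\R^+=(0,\infty)$. The space $H=L^2(D)$ has inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $S(t)=e^{t\Delta}$
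for the Dirichlet heat semigroup, and $\{e_j\}$ for an orthonormal basis of
eigenfunctions of $-\Delta$, with eigenvalues
$0<\lambda_1\le\lambda_2\le\cdots$.

Let $W$ be a real Brownian motion on a complete probability space
$(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\{\cF_t\}$. Put
\[
\bH_s=L^2_{\cF_s}(\Omega;H),\qquad |\xi|=(\E\|\xi\|^2)^{1/2},\qquad
\E_s=\E[\,\cdot\mid\cF_s].
\]
Since $\cF_0$ is trivial, $\bH_0=H$. For an interval $I$, let $L^2_\F(I;H)$ be
the Hilbert space of progressively measurable, square integrable $H$-valued
processes on $I$. Controls are always extended by zero outside their interval of
definition. We denote by $\|u\|_p$ the norm of $t\mapsto|u(t)|$ in $L^p(\R^+)$.

Section 2 states the problems and the results. Section 3 constructs null
controls, and Section 4 applies them to the norm optimal problem. The main
results follow in Section 5.

\section{Problem formulation and main results}

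Let $y_0\in\bH_0\setminus\{0\}$. Let $a$ be a real progressively measurable
process, essentially bounded on $(0,T)\times\Omega$ for each $T>0$. Consider
\begin{equation}\label{eq:sys}
\begin{cases}
dy=\Delta y\,dt+\chi_Gu\,dt+ay\,dW(t)&\text{in }D\times\R^+,\\
y=0&\text{on }\partial D\times\R^+,\\
y(0)=y_0&\text{in }D.
\end{cases}
\end{equation}
We recall the standard well-posedness result (see \cite{DZ,LZ}). For
$u\in L^2_\F(\R^+;H)$ there is a unique adapted solution $y=y(\cdot;y_0,u)$. It
is continuous in mean square, the map $u\mapsto y(t)\in\bH_t$ is affine and
continuous, and for $0\le s\le t$,
\begin{equation}\label{eq:mild}
y(t)=S(t-s)y(s)+\int_s^tS(t-r)\chi_Gu(r)\,dr+\int_s^tS(t-r)a(r)y(r)\,dW(r).
\end{equation}

\emph{Throughout, $p\in\{2,\infty\}$ is fixed.} For $N>0$ let
$\cU_N=\{u\in L^2_\F(\R^+;H):\|u\|_p\le N\}$. The time optimal control problem
$\TP$ is
\[
T(N,y_0)=\inf\{t>0:\ y(t;y_0,u)=0\text{ for some }u\in\cU_N\}.
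\]
A control $u\in\cU_N$ is admissible if $y(t;y_0,u)=0$ for some $t>0$. It is
optimal if $T(N,y_0)\in\R^+$ and $y(T(N,y_0);y_0,u)=0$.

For $T>0$ let $\cA_T=\{u\in L^2_\F(0,T;H):y(T;y_0,u)=0\}$. These sets are closed
and convex. They increase with $T$, because an uncontrolled solution that starts
at zero stays there. The norm optimal control problem $\NP$ is
\[
N(T,y_0)=\inf\{\|u\|_p:\ u\in\cA_T\},
\]
and its optimal controls are the minimizers.

\begin{definition}\label{def:bb}
A control $u$ is \emph{bang-bang at level $N$ on $(0,T)$} if
\begin{itemize}
\item for $p=2$: $\|\chi_Gu\|_{L^2_\F(0,T;H)}=N$, and $|\chi_Gu(t)|\ne0$ for
a.e.\ $t\in(0,T)$;
\item for $p=\infty$: $|\chi_Gu(t)|=N$ for a.e.\ $t\in(0,T)$.
\end{itemize}
\end{definition}

\begin{definition}\label{def:eq}
Problems $\TP$ and $\NP$ are \emph{equivalent} if
\begin{itemize}
\item[(a)] each of them has an optimal control;
\item[(b)] every optimal control of $\TP$, restricted to $(0,T)$, is optimal for
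$\NP$;
\item[(c)] every optimal control of $\NP$, extended by zero, is optimal for
$\TP$.
\end{itemize}
\end{definition}

Definition \ref{def:eq}, and Definition \ref{def:bb} for $p=2$, are those of
\cite{LYZ}. Set
\[
\Lambda=\{(N(T,y_0),T):T\in\R^+\},\qquad N_*=\inf_{T>0}N(T,y_0).
\]

\begin{theorem}\label{thm:eq}
For every $(N,T)\in\Lambda$, problem $\TP$ is equivalent to $\NP$.
\end{theorem}

\begin{remark}\label{rem:norm}
In \cite{LYZ} the norm optimal problem has $p=2$. The set $\cU_N$ is printed
with $p=\infty$, but the proofs in \cite[Section 5]{LYZ} use it with $p=2$. Thus
the case $p=2$ above is the theorem addressed there. The mixed statement fails
for every $T<1$. Indeed, let $N$ be the minimal $L^2$ norm, which is positive by
Proposition \ref{prop:bb}. A control with $\|u\|_\infty\le N$ has $L^2$ norm at
most $\sqrt T\,N<N$ on $(0,T)$. So no norm optimal control satisfies the
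pointwise bound, and (c) fails.
\end{remark}

\begin{theorem}\label{thm:bb}
Let $N>0$.
\begin{itemize}
\item[(i)] Problem $\TP$ has an admissible control if and only if $N>N_*$.
\item[(ii)] If $N>N_*$, then $\TP$ has an optimal control, and every optimal
control is bang-bang at level $N$ on $(0,T(N,y_0))$.
\item[(iii)] Suppose that $a^2\le\beta$ a.e.\ on $(t_0,\infty)\times\Omega$ for
some constants $t_0\ge0$ and $\beta<2\lambda_1$. Then $N_*=0$, so that
{\rm(ii)} holds for all $N>0$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:threshold}
In \cite[Proposition 4.5(b) and Theorem 2.6]{LYZ} it is asserted that $N_*=0$
and that optimal controls exist for all $N>0$. If the hypothesis
$a\in L^\infty_\F(0,T;\R)$ made there means that $a$ vanishes after some time,
this follows from (iii). For general bounded $a$ it is false, for both values of
$p$. Take $a\equiv\sqrt{2\lambda_1+2}$ and $y_0=e_1$, and let $u\in\cA_T$. By
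It\^o's formula, $m(t)=\E\langle y(t),e_1\rangle^2$ satisfies
\[
m'(t)=2m(t)+2\,\E\big[\langle y(t),e_1\rangle\langle\chi_Gu(t),e_1\rangle\big]
\ge m(t)-|u(t)|^2\quad\text{a.e.}
\]
Since $m(0)=1$ and $m(T)=0$, we get
$1\le\int_0^Te^{-t}|u(t)|^2dt\le\|u\|_p^2$. Hence $N_*\ge1$.
\end{remark}

\section{Auxiliary results}

Let $0\le s<T$, $\xi\in\bH_s$ and $w\in L^2(s,T;\bH_s)$. The heat equation
without noise has the solution
\begin{equation}\label{eq:heat}
z(t)=S(t-s)\xi+\int_s^tS(t-r)\chi_Gw(r)\,dr,\qquad s\le t\le T.
\end{equation}
We call $w$ a \emph{heat null control for $\xi$ on $[s,T]$} if $z(T)=0$. The
theorem of Lebeau--Robbiano \cite{LR} and Fursikov--Imanuvilov \cite{FI} states:
\begin{quote}
For each $h>0$ there is a bounded linear map $L_h:H\to L^2(0,h;H)$ such that,
for every $\xi\in H$, $L_h\xi$ is a heat null control for $\xi$ on $[0,h]$.
\end{quote}
(Linearity is obtained by choosing the control of least norm.) It is well known
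that the controls can also be taken bounded in time. We include a proof.

\begin{lemma}\label{lem:K}
For each $h>0$ there are a linear map $K_h:H\to C([0,h];H)$ and a constant $C_h$
such that $K_h\xi$ is a heat null control for $\xi$ on $[0,h]$ and
$\sup_t\|(K_h\xi)(t)\|\le C_h\|\xi\|$.
\end{lemma}

\begin{proof}
Let $L=L_{h/2}$. For $0<r<h/2$, the function $(LS(r)\xi)(\cdot-r)$ is a heat
null control for $\xi$ on $[0,h]$: it waits until time $r$ and then acts. Fix
$\rho\in C_c^\infty(0,h/2)$ with integral $1$, and put $F(r)=\rho(r)S(r)\xi$.
The average
\[
K_h\xi=\int(LF(r))(\cdot-r)\,dr\in L^2(\R;H)
\]
is again such a control. The function $F$ is smooth and compactly supported,
with $\|F\|+\|F'\|\le C\|\xi\|$. Translating $K_h\xi$ amounts to translating
$F$, so $(K_h\xi)'=\int(LF'(r))(\cdot-r)\,dr$ in $L^2(\R;H)$. Thus $K_h$ is
bounded from $H$ to $H^1(0,h;H)$, which embeds in $C([0,h];H)$.
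\end{proof}

For $\xi\in\bH_s$ we apply $K_h$ samplewise. Then $(K_h\xi)(\cdot-s)$ is a heat
null control for $\xi$ on $[s,s+h]$, and $|(K_h\xi)(t)|\le C_h|\xi|$.

\begin{lemma}\label{lem:E}
Let $E\subset(0,T)$ have positive measure and let $\varepsilon>0$. There is a
heat null control $w\in L^\infty(0,T;H)$ for $y_0$ on $[0,T]$ such that
$\|w(t)\|\le\varepsilon$ for $t\notin E$.
\end{lemma}

\begin{proof}
Choose $s<T$ such that $E\cap(0,s)$ has positive measure, and consider the
subspace
\[
R=\Big\{\int_0^sS(s-t)\chi_Gg(t)\,dt:\ g\in L^\infty(0,s;H),\ g=0
\text{ outside }E\Big\}\subset H.
\]
Let $\eta\perp R$ and $f(t)=\chi_GS(s-t)\eta$. The choice $g=\chi_Ef$ shows that
$f=0$ a.e.\ on $E\cap(0,s)$. The heat semigroup is analytic, so $f$ is real
analytic on $(0,s)$ and therefore vanishes there. Consequently
\[
\langle S(s)y_0,\eta\rangle=-\int_0^s\langle(K_sy_0)(t),f(t)\rangle\,dt=0.
\]
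This proves $S(s)y_0\in\overline R$. Hence some bounded $g$, vanishing outside
$E$, takes the heat equation from $y_0$ to a state $\xi$ at time $s$ with
$C_{T-s}\|\xi\|\le\varepsilon$. Let $w=g$ on $(0,s)$ and
$w=(K_{T-s}\xi)(\cdot-s)$ on $(s,T)$.
\end{proof}

The next lemma carries these controls over to \eqref{eq:sys}. For $t\ge s$ put
\[
M_s(t)=\exp\Big(\int_s^ta\,dW-\frac12\int_s^ta^2\,dr\Big).
\]

\begin{lemma}\label{lem:lift}
Let $\alpha$ be a constant with $a^2\le\alpha$ a.e.\ on $(s,T)\times\Omega$.
Then
\begin{equation}\label{eq:M}
|M_s(t)\zeta|\le e^{\alpha(t-s)/2}|\zeta|\qquad
\text{for }\zeta\in\bH_s,\ s\le t\le T.
\end{equation}
Let $\xi,w,z$ be as in \eqref{eq:heat}. Then $M_sw\in L^2_\F(s,T;H)$. If $y$
solves \eqref{eq:sys}, $y(s)=\xi$ and $u=M_sw$ on $(s,T)$, then $y=M_sz$ on
$[s,T]$. In particular, $y(T)=0$ if $w$ is a heat null control for $\xi$ on
$[s,T]$.
\end{lemma}

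\begin{proof}
The process $M_s(t)^2\exp(-\int_s^ta^2dr)$ is the exponential martingale with
integrand $2a$. Hence $\E_s[M_s(t)^2]\le e^{\alpha(t-s)}$, which gives
\eqref{eq:M}. Since $w$ has a $\mathcal B(s,T)\otimes\cF_s$-measurable version,
$M_sw$ is progressively measurable. It is square integrable by \eqref{eq:M}.

Each $z_j=\langle z,e_j\rangle$ is adapted and absolutely continuous, and
$dM_s=aM_s\,dW$. By the product rule, $x=M_sz_j$ solves
\[
dx=\big(-\lambda_jx+\langle\chi_Gu,e_j\rangle\big)dt+ax\,dW,\qquad
x(s)=\langle\xi,e_j\rangle.
\]
So does $\langle y,e_j\rangle$, and this scalar linear equation has only one
solution.
\end{proof}

\section{Properties of the norm optimal control problem}

\subsection{Existence and the bang-bang property}

One compactness statement gives existence for both problems.

\begin{lemma}\label{lem:compact}
Let $T,N\in[0,\infty)$, and suppose that $N(t,y_0)\le N$ for all $t>T$. Then
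$T>0$, and $\cA_T$ contains a control with $\|u\|_p\le N$.
\end{lemma}

\begin{proof}
The sets $\{u\in\cA_{T+1/k}:\|u\|_p\le N+1/k\}$, $k\ge1$, are nonempty and
decreasing. They are convex, bounded and closed in $L^2_\F(0,T+1;H)$; for
closedness when $p=\infty$, pass to a subsequence that converges for a.e.\ $t$.
They are therefore weakly compact and have a common element $u$. This control
vanishes after $T$, and satisfies $\|u\|_p\le N$ and $y(T+1/k;y_0,u)=0$ for all
$k$. By continuity $y(T;y_0,u)=0$. Since $y_0\ne0$, this forces $T>0$.
\end{proof}

\begin{proposition}\label{prop:bb}
Let $T>0$ and $N=N(T,y_0)$. Then $0<N<\infty$, problem $\NP$ has an optimal
control, and every optimal control is bang-bang at level $N$ on $(0,T)$.
\end{proposition}

\begin{proof}
By Lemmas \ref{lem:K} and \ref{lem:lift}, the control $M_0K_Ty_0$ lies in
$\cA_T$ and has finite norm. So $N<\infty$, and Lemma \ref{lem:compact} provides
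an optimal control. It is not zero, because $y(T;y_0,0)=M_0(T)S(T)y_0\ne0$. Thus
$N>0$.

If $u$ is optimal, so is $\chi_Gu$. Hence $\|\chi_Gu\|_p=N$, and we may assume
that $u=\chi_Gu$. Suppose that $u$ is not bang-bang. Then there is a set
$E\subset(0,T)$ of positive measure on which $|u(t)|=0$ if $p=2$, and on which
$|u(t)|\le N'$ for some constant $N'<N$ if $p=\infty$.

Take $w$ from Lemma \ref{lem:E} and let $v=M_0w$. If $\varepsilon$ is small
enough, Lemma \ref{lem:lift} gives
\[
v\in\cA_T,\qquad\|v\|_\infty<\infty,\qquad\|(1-\chi_E)v\|_p\le N/2.
\]
For $0<\theta<1$, the control $u_\theta=(1-\theta)u+\theta v$ lies in $\cA_T$,
and $\|(1-\chi_E)u_\theta\|_p\le(1-\theta/2)N$. Including the contribution of
$E$, we obtain
\begin{align*}
\|u_\theta\|_2^2&\le(1-\theta/2)^2N^2+\theta^2\|v\|_2^2&&\text{if }p=2,\\
\|u_\theta\|_\infty&\le\max\big\{(1-\theta/2)N,\ N'+\theta\|v\|_\infty\big\}
&&\text{if }p=\infty.
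\end{align*}
In both cases $\|u_\theta\|_p<N$ for small $\theta$, a contradiction.
\end{proof}

\subsection{Monotonicity and left continuity of the minimal norm}

\begin{proposition}\label{prop:N}
\leavevmode
\begin{itemize}
\item[(a)] The function $N(\cdot,y_0)$ is strictly decreasing.
\item[(b)] If $N(T,y_0)<N$, then $N(T',y_0)<N$ for some $T'\in(0,T)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $0<T'<T$. An optimal control for the time $T'$ belongs to $\cA_T$ and
vanishes on $(T',T)$. By Proposition \ref{prop:bb} it is not optimal for the
time $T$. Hence $N(T',y_0)>N(T,y_0)$.

(b) Take $u\in\cA_T$ with $\|u\|_p<N$, and let $y=y(\cdot;y_0,u)$. Let $\alpha$
bound $a^2$ on $(0,T)\times\Omega$. Fix $s\in(0,T)$ so close to $T$ that
\[
\kappa\|u\|_p<N,\qquad\text{where }\kappa=e^{\alpha(T-s)/2}.
\]
Put $h=(T-s)/2$ and let $0<\delta<h$. Write \eqref{eq:mild} between the times
$s+\delta$ and $T$, and apply $\E_s$. The stochastic integral disappears. After
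the substitution $r=t+\delta$, what remains is
\[
0=S(T-\delta-s)\,\E_sy(s+\delta)
+\int_s^{T-\delta}S(T-\delta-t)\chi_G\,\E_su(t+\delta)\,dt.
\]
Thus $\E_su(\cdot+\delta)$ is a heat null control for $\E_sy(s+\delta)$ on
$[s,T-\delta]$. The error in the initial state is
$\xi_\delta=y(s)-\E_sy(s+\delta)\in\bH_s$, and
\[
|\xi_\delta|\le|y(s)-y(s+\delta)|\to0\qquad\text{as }\delta\to0.
\]
Since $s+h<T-\delta$, linearity shows that
\[
w(t)=\E_su(t+\delta)+(K_h\xi_\delta)(t-s)
\]
is a heat null control for $y(s)$ on $[s,T-\delta]$, with values in $\bH_s$.

Let $v=u$ on $(0,s)$ and $v=M_sw$ on $(s,T-\delta)$. By Lemma \ref{lem:lift},
$v\in\cA_{T-\delta}$ and
\[
|v(t)|\le\kappa|u(t+\delta)|+\kappa C_h|\xi_\delta|\qquad
\text{for a.e.\ }t\in(s,T-\delta).
\]
The intervals $(0,s)$ and $(s+\delta,T)$ are disjoint and $\kappa\ge1$, so
\[
\|v\|_p\le\kappa\|u\|_p+\kappa C_hT^{1/p}|\xi_\delta|,
\]
where $T^{1/\infty}=1$. Neither $\kappa$ nor $h$ depends on $\delta$. The right
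side is therefore less than $N$ for small $\delta$, and we take $T'=T-\delta$.
\end{proof}

\section{Proof of the main results}

Let $t>0$. Since the minimal norm is attained, there is a control $u\in\cU_N$
with $y(t;y_0,u)=0$ if and only if $N(t,y_0)\le N$. Therefore
\begin{equation}\label{eq:TN}
T(N,y_0)=\inf\{t>0:\ N(t,y_0)\le N\},
\end{equation}
and $\TP$ has an admissible control exactly when this set is nonempty.

\subsection{The equivalence of the two problems}

\begin{proof}[Proof of Theorem \ref{thm:eq}]
Let $N=N(T,y_0)$. By \eqref{eq:TN} and Proposition \ref{prop:N}(a),
$T(N,y_0)=T$. So the optimal controls of $\TP$ are exactly the controls with
$\|u\|_p\le N(T,y_0)$ and $y(T;y_0,u)=0$. The restriction of such a control to
$(0,T)$ is optimal for $\NP$, which is (b). The zero extension of an optimal
control of $\NP$ is such a control, which is (c). Condition (a) follows from (c)
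and Proposition \ref{prop:bb}.
\end{proof}

\subsection{Existence and bang-bang property of time optimal controls}

\begin{proof}[Proof of Theorem \ref{thm:bb}]
(i) The strictly decreasing function $N(\cdot,y_0)$ does not attain its infimum
$N_*$. So the set in \eqref{eq:TN} is nonempty if and only if $N>N_*$.

(ii) Let $N>N_*$ and $T=T(N,y_0)\in[0,\infty)$. By \eqref{eq:TN} and
monotonicity, $N(t,y_0)\le N$ for all $t>T$. Lemma \ref{lem:compact} gives $T>0$
and $N(T,y_0)\le N$. A strict inequality would contradict \eqref{eq:TN}, by
Proposition \ref{prop:N}(b). Hence $(N,T)\in\Lambda$. By Theorem \ref{thm:eq},
problem $\TP$ has an optimal control, and each of its optimal controls restricts
to an optimal control of $\NP$. By Proposition \ref{prop:bb}, each of them is
bang-bang at level $N$ on $(0,T)$.

(iii) Let $y=y(\cdot;y_0,0)$ and $s>t_0$. Lemma \ref{lem:lift} gives
\[
|y(s)|=|M_{t_0}(s)S(s-t_0)y(t_0)|\le e^{(\beta/2-\lambda_1)(s-t_0)}|y(t_0)|,
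\]
which tends to $0$ as $s\to\infty$. By the same lemma, the control that is zero
on $(0,s)$ and equals $M_s(t)(K_1y(s))(t-s)$ for $t\in(s,s+1)$ belongs to
$\cA_{s+1}$. Its norm is at most $e^{\beta/2}C_1|y(s)|$. Letting $s\to\infty$
yields $N_*=0$.
\end{proof}

\end{document}
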